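\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\bf Necessity of the Circle Criterion for $L_2$ Stability\\ of Scale-Invariant Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circle criterion is the simplest stability test obtained from an Integral Quadratic Constraint (IQC). For Ordinary Differential Equations (ODEs) it is conservative, because a memoryless nonlinearity obeys its sector bound at every instant, while the test uses the bound only on average. We show that this loss can vanish when the channel is infinite-dimensional. We consider stable second-order parabolic systems with Dirichlet boundary conditions, written as Partial Integral Equations (PIEs), in feedback with one norm-bounded nonlinearity that acts pointwise in space and time. First, we prove that fast oscillations which satisfy one indefinite quadratic constraint on average can be superposed so as to satisfy it pointwise, up to an arbitrarily small $L_2$ error. Next, we treat scale-invariant systems: those with constant coefficients, no lower-order terms, and a nonlinearity acting on the Laplacian of the state. For these, the circle criterion is necessary and sufficient for robust $L_2$ input-output stability, and the worst-case $L_2$ gain is the value of one Linear Matrix Inequality (LMI). If the nonlinearity is scalar-valued, the single time-invariant function $\kappa|y|$ is the worst case for both problems. Finally, we allow variable coefficients and lower-order terms. The circle criterion for the frozen principal coefficients then characterizes robust well-posedness and, for scalar channels, we determine exactly when a given continuous sector multiplier certifies the true stability margin.
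\end{abstract}

\section{Introduction}

Since the 1960s, the standard way to analyze a feedback loop with a memoryless nonlinearity has been to replace the nonlinearity by the quadratic inequalities that it satisfies. The circle criterion~\cite{zames} integrates the sector bound over time. The multipliers of Zames and Falb~\cite{zf} add information about the slope, and the IQC theory of Megretski and Rantzer~\cite{mr} combines such inequalities in one convex test. A failed test, however, says nothing about the loop unless the replacement is known to be lossless.

The known converse theorems obtain losslessness by enlarging the uncertainty. It may be given memory, as by Megretski and Treil~\cite{mt} and Shamma~\cite{shamma}. It may take complex values~\cite{hp}, or it may be lifted to a higher dimension, as by Kharitenko and Scherer~\cite{ks}. For the real memoryless nonlinearities that motivated the theory, the answers are negative. The circle criterion is not necessary even for time-varying gains~\cite{meg,rump}, and Kharitenko~\cite{khar} recently showed that the discrete-time Zames--Falb test is not necessary either.

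Talitckii, Seiler and Peet~\cite{tsp} extended hard IQCs to channels whose signals are functions of space, so that the nonlinearity may act at every point in the domain of a Partial Differential Equation (PDE). They gave a family of sector multipliers $R_0(s)$ and a convex test based on the PIE representation~\cite{peet}. Lenssen et al.~\cite{lenssen} added robust performance and bounds on the structured singular value. These robustness conditions are only sufficient. Since a pointwise nonlinearity now imposes a constraint at every point of space as well as time, one might expect them to be more conservative than in the ODE case.

The purpose of this paper is to show that, for a natural class of PDEs, they are exact. Consider
\begin{equation}\label{eq:intro}
\mcl T\dot{\mbf x}=A\mbf x+B\mbf u,\qquad \mbf y=C\mbf x,\qquad \mbf u=\kappa|\mbf y|+\mbf e,
\end{equation}
where $A,B,C$ are matrices, $A$ is Hurwitz and $\mbf u$ is scalar-valued. If $\mcl T$ is the identity, this is an ordinary Lur'e system. We prove that if $\mcl T$ is the Green's operator of the Dirichlet Laplacian, then~\eqref{eq:intro} has finite $L_2$ gain \emph{if and only if}
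\[
\kappa\,\sup_{\nu\in\R}|C(i\nu I-A)^{-1}B|<1 .
\]
Thus one time-invariant, slope-restricted nonlinearity has the same stability threshold as the class of all causal operators of gain $\kappa$. In particular, no multiplier, whether dynamic, nonlocal or of Zames--Falb type, can certify finite gain for a larger sector.

We proceed in three steps. First, in Section~\ref{sec:main}, we prove a pointwise form of the S-procedure for spaces of signals that contain fast oscillations. Next, in Section~\ref{sec:exact}, we deduce the exact stability test and an LMI for the exact worst-case $L_2$ gain of plants with constant matrices, as in~\eqref{eq:intro}. Finally, in Section~\ref{sec:general}, we allow variable coefficients and lower-order terms, and characterize robust well-posedness. We also show that, for scalar channels, a continuous multiplier $R_0(s)$ can be exact for only two reasons: the mechanism found here, or a marginally stable time-invariant linear gain.

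The method borrows from the theory of differential inclusions. The plane waves are those of Tartar~\cite{tartar}, and adding them one scale at a time is the scheme of convex integration~\cite{ms,ds}. The closest work is on staircase laminates, which reach critical integrability exponents for particular unbounded constraint sets~\cite{afs,kmsx}, and on martingale lower bounds for singular integrals~\cite{gms}. In PDE terms, the sufficient half of the stability test is a condition of Cordes type~\cite{mps}. To our knowledge, its necessity for every realization $(A,B,C)$, the worst-case property of $\kappa|y|$, and the exact gain formula are new.

Two restrictions apply throughout. There is a single uncertainty block, which may be vector-valued. Also, stability is meant in the $L_2$ input-output sense of~\cite{tsp}. We do not claim that unforced smooth solutions grow when the test fails, and Example~1 shows that they need not.

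\section{Notation and Signal Spaces}

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. On a signal it acts pointwise. We write $\norm{\cdot}$ for $L_2$ norms and induced operator norms, and $a_+=\max(a,0)$. Real quadratic forms are extended to complex vectors as Hermitian forms. Let $\Omega$ be a nonempty bounded open subset of a Euclidean space, with points $s=(s_1,s_2,\dots)$. We use $\mbf Z^n=L_2(\Omega;\R^n)$ and $\mbf L^n=L_2(\Omega\times[0,\infty);\R^n)$. The operator $P_T$ truncates a signal to $t\le T$, and $\mbf L_e^n$ consists of the signals whose truncations all lie in $\mbf L^n$.

\paragraph{Operators} Let $\mcl T=(-\nabla^2)^{-1}$ with Dirichlet conditions, acting on each component. That is, $\mbf z=\mcl T\mbf x$ is the element of $H_0^1(\Omega)$ such that
\begin{equation}\label{eq:green}
\ip{\nabla\mbf z}{\nabla\psi}=\ip{\mbf x}{\psi}\qquad\text{for all }\psi\in H_0^1(\Omega).
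\end{equation}
The operator $\mcl T$ is compact, self-adjoint, positive and injective.

\paragraph{Parabolic PIEs} The nominal system has zero initial state and the form
\begin{equation}\label{eq:PIE}
\mcl T\dot{\mbf x}(t)=\mcl A\mbf x(t)+\mcl B\mbf u(t),\qquad \mbf y(t)=\mcl C\mbf x(t),
\end{equation}
where $\mbf x(t)\in\mbf Z^n$, $\mbf u(t)\in\mbf Z^m$ and $\mbf y(t)\in\mbf Z^l$.

\begin{defn}\label{def:PIE}
We call~\eqref{eq:PIE} a \textbf{parabolic PIE} if the following hold.
\begin{itemize}
\item[(H1)] $\mcl A,\mcl B,\mcl C$ differ by compact operators from multiplication by real matrices $A(s),B(s),C(s)$. These matrices are continuous on $\overline\Omega$, and every $A(s)$ is Hurwitz.
\item[(H2)] $(p\mcl T-\mcl A)^{-1}$ exists and is uniformly bounded for $\re p\ge0$.
\end{itemize}
It is \textbf{scale-invariant} if $\mcl A,\mcl B,\mcl C$ are constant matrices $A,B,C$.
\end{defn}

In terms of $\mbf z=\mcl T\mbf x$, this covers stable systems $\mbf z_t=-A(s)\nabla^2\mbf z+B(s)\mbf u$ with additional terms in $\mbf z$ and $\nabla\mbf z$, since $\mcl T$ and $\nabla\mcl T$ are compact. On an interval, every Partial Integral operator with a continuous multiplier part and bounded kernels has the decomposition required in (H1).

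By (H2) and the Paley--Wiener theorem, $(p\mcl T-\mcl A)^{-1}$ is the transfer function of a bounded, causal, time-invariant operator $S$ on $\mbf L^n$. The plant is $G=\mcl CS\mcl B$, with transfer function $\hat G(p)$. We define its \textbf{symbol} and its \textbf{essential gain} by
\[
g_s(p)=C(s)(pI-A(s))^{-1}B(s),\qquad \gamma_e=\max_{s\in\overline\Omega,\ \nu\in\R}|g_s(i\nu)|.
\]
For constant matrices, an orthonormal eigenbasis of $\mcl T$, with eigenvalues $\mu_k>0$, splits~\eqref{eq:PIE} into the modes $\mu_k\dot x_k=Ax_k+Bu_k$. In that case (H2) holds whenever $A$ is Hurwitz, and
\begin{equation}\label{eq:norm}
\norm{G}=\norm{g}_\infty=\gamma_e .
\end{equation}

\section{Feedback Interconnections with Pointwise Nonlinearities}

We use the interconnection and the notion of stability of~\cite{tsp}.

\begin{defn}
A solution of $[G,\Delta]$ with inputs $(\mbf e,\mbf f)\in\mbf L_e^{m+l}$ is a pair $(\mbf u,\mbf v)\in\mbf L_e^{m+l}$ such that
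\[
\mbf v=G\mbf u+\mbf f,\qquad \mbf u=\Delta\mbf v+\mbf e .
\]
The interconnection is \textbf{well-posed} if each input has exactly one solution and this solution depends causally on the input. It has \textbf{finite gain} if there is a constant $c$ such that $\norm{P_T(\mbf u,\mbf v)}\le c\norm{P_T(\mbf e,\mbf f)}$ for all solutions and all $T$. It has \textbf{finite incremental gain} if such a bound holds for differences of solutions. It is \textbf{stable} if it is well-posed and has finite gain.
\end{defn}

\begin{defn}
For $\kappa>0$, the set $\mbf\Delta_\kappa$ consists of the operators $(\Delta\mbf v)(s,t)=\phi(s,t,\mbf v(s,t))$, where $\phi$ is Borel and $|\phi(s,t,v)|\le\kappa|v|$. Such a $\Delta$ is \textbf{slope-restricted} if $\phi$ is $\kappa$-Lipschitz in $v$. It is a \textbf{linear gain} if $\phi=\delta(s,t)v$ for a real matrix function $\delta$. When $m=1$, we write
\[
\Delta_*\mbf v=\kappa|\mbf v| .
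\]
\end{defn}

A scalar sector $[\alpha,\beta]$ takes this form, with $\kappa=(\beta-\alpha)/2$, once its midpoint is absorbed into the plant. Then $\Delta_*$ corresponds to $\max(\alpha v,\beta v)$, which for the sector $[0,1]$ is the rectifier (ReLU).

\subsection{Integral Quadratic Constraints}

Let $R_0=r^2$, where $r$ is a positive continuous scalar function on $\overline\Omega$. Every $\Delta\in\mbf\Delta_\kappa$ satisfies the hard IQC with $\Psi=I$ and $\mcl K=\operatorname{diag}(\kappa^2R_0,-R_0)$. This is the sector IQC of~\cite[Lemma~13]{tsp}. The matching condition on the plant in~\cite[Theorem~6]{tsp} is that, for some $\varepsilon>0$,
\begin{equation}\label{eq:test}
\kappa^2\norm{P_T\,rG\mbf u}^2-\norm{P_T\,r\mbf u}^2\le-\varepsilon\norm{P_T\mbf u}^2\qquad\text{for all }\mbf u,\ T .
\end{equation}
By causality, \eqref{eq:test} is equivalent to $\kappa\gamma_R<1$, where $\gamma_R=\norm{rGr^{-1}}$. It implies finite gain for every $\Delta\in\mbf\Delta_\kappa$, by the small-gain estimate. The case $R_0=1$ is the circle criterion.

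\subsection{Problem formulation}

The true margin $\kappa^*$ is the supremum of those $\kappa$ for which $[G,\Delta]$ has finite gain for every $\Delta\in\mbf\Delta_\kappa$. The test gives $\kappa^*\ge1/\gamma_R$, and we ask when equality holds. When the circle criterion fails, it only provides signals for which $|\mbf u|^2-\kappa^2|G\mbf u|^2$ has a nonpositive or nearly zero integral. To defeat a memoryless nonlinearity, we need signals for which this expression nearly vanishes point by point.

\section{The Main Theorem}\label{sec:main}

In this section we pass from an averaged quadratic constraint to a pointwise one. Let $Q$ be a nonempty bounded open set of space-time and let $\mbf B$ be a linear subspace of $L_2(Q;\R^N)$. The Gram matrix of a signal is $\Gamma(\mbf w)=\int_Q\mbf w\mbf w^T$. It determines the integral of every quadratic form of $\mbf w$.

\begin{defn}\label{def:osc}
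A symmetric matrix $W$ is an \textbf{oscillation} of $\mbf B$ if there is a bounded sequence $\mbf h_k$ in $L_\infty(Q;\R^N)$ such that
\begin{enumerate}
\item $\mbf h_k\to0$ and $\mbf h_k\mbf h_k^T\to W$ in the weak-$*$ topology of $L_\infty$, and
\item the $L_2$ distance from $a\mbf h_k$ to $\mbf B$ tends to zero for every scalar function $a\in L_2(Q)$.
\end{enumerate}
\end{defn}

\begin{thm}[Pointwise S-procedure]\label{thm:main}
Let $\sigma(\xi)=\xi^TK\xi$, where $K$ is symmetric and indefinite. Let $U$ be a connected component of $\{\sigma<0\}$, and let $\rho(\xi)=\dist(\xi,\partial U)$. If $W$ is an oscillation of $\mbf B$ and $\tr(KW)=0$, then there are $\mbf w_j\in\mbf B$ such that
\[
\Gamma(\mbf w_j)\to W\qquad\text{and}\qquad\norm{\rho(\mbf w_j)}\to0 .
\]
\end{thm}

\begin{proof}
The set $U$ is an open cone and $\sigma=0$ on $\partial U$. The function $\rho$ is positively homogeneous and $1$-Lipschitz. For $\xi\in U$, the open ball of radius $\rho(\xi)$ about $\xi$ lies in $U$. Let $\xi_0$ be a unit eigenvector of $K$ with eigenvalue $\lambda>0$. Adding the two inequalities $\sigma(\xi\pm\rho(\xi)\xi_0)\le0$ gives
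\begin{equation}\label{eq:rho}
\lambda\rho(\xi)^2\le-\sigma(\xi)\qquad\text{for all }\xi\in U .
\end{equation}

Let $M>0$ bound all $|\mbf h_k|$. Let $\mbf v_0$ be a constant function with value in $U$, scaled so that $\int_Q\sigma(\mbf v_0)=-2$. Define recursively
\[
a_j=\frac{\rho(\mbf v_{j-1})}{2M},\qquad \mbf b_j=a_j\mbf h_{k_j},\qquad \mbf v_j=\mbf v_{j-1}+\mbf b_j .
\]
Whatever the indices $k_j$ are, $\mbf v_j$ is bounded and takes its values in $U$, because $|\mbf b_j|\le\rho(\mbf v_{j-1})/2$. Put
\[
E_j=\Gamma(\mbf v_j)-\Gamma(\mbf v_{j-1})-\norm{a_j}^2W .
\]
With the earlier steps fixed, Definition~\ref{def:osc} shows that each of the quantities
\[
|E_j|,\qquad|\tr(KE_j)|,\qquad\dist(\mbf b_j,\mbf B),\qquad|\ip{\mbf b_i}{\mbf b_j}|\quad(i<j)
\]
tends to zero as $k_j\to\infty$. Choose $k_j$ so that they are all at most $2^{-j}$. With $T_j=\sum_{i\le j}\norm{a_i}^2$, and because $\tr(KW)=0$, we obtain
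\begin{equation}\label{eq:book}
|\Gamma(\mbf v_j)-\Gamma(\mbf v_0)-T_jW|\le1,\qquad -3\le\int_Q\sigma(\mbf v_j)\le-1,\qquad \dist(\mbf v_j,\mbf B)\le\norm{\mbf v_0}+1 .
\end{equation}

We claim that $T_j\to\infty$. Otherwise $T_j$ converges. For $j>j'$ we have
\[
\norm{\mbf v_j-\mbf v_{j'}}^2\le M^2(T_j-T_{j'})+2\sum_{i>j'}i\,2^{-i},
\]
so $\mbf v_j$ converges in $L_2$ to some $\mbf v$. Then $\norm{\rho(\mbf v)}=\lim2M\norm{a_j}=0$, so $\mbf v\in\partial U$ almost everywhere. Hence $\int_Q\sigma(\mbf v_j)\to\int_Q\sigma(\mbf v)=0$, which contradicts~\eqref{eq:book}.

Now let $\tilde{\mbf v}_j=\mbf v_j/\sqrt{T_j}$. By~\eqref{eq:rho} and~\eqref{eq:book},
\[
\Gamma(\tilde{\mbf v}_j)\to W,\qquad\norm{\rho(\tilde{\mbf v}_j)}^2\le\frac{3}{\lambda T_j}\to0,\qquad\dist(\tilde{\mbf v}_j,\mbf B)\to0 .
\]
Any $\mbf w_j\in\mbf B$ with $\norm{\mbf w_j-\tilde{\mbf v}_j}\to0$ have the required properties.
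\end{proof}

\noindent\textbf{Remark:} The divergence of $T_j$ is a deterministic version of the fact that planar Brownian motion has infinite mean exit time from a quadrant~\cite{burk}. The theorem does not extend to two constraints. For example, $W=I$ is an oscillation of $L_2(Q;\R^2)$, and the forms $\xi_1^2-\xi_2^2$ and $\xi_1\xi_2$ both have trace zero, but they vanish together only at the origin.

\section{Exact Input-Output Analysis of Parabolic PIEs}\label{sec:exact}

We apply Theorem~\ref{thm:main} in three parts. First, we find the oscillations of a parabolic system and turn them into worst-case inputs. Second, we prove necessity of the circle criterion. Third, we compute the worst-case gain.

\subsection{Worst-Case Inputs}

For a nonempty bounded open set $Q\subset\Omega\times(0,\infty)$, define
\[
\mbf B_Q=\{(\mbf x,\mbf q,\mbf u)=(-\nabla^2\mbf z,\ \mbf z_t,\ \mbf u)\;:\;\mbf z\in C_c^\infty(Q;\R^n),\ \mbf u\in C_c^\infty(Q;\R^m)\}.
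\]
These signals satisfy $\mcl T\dot{\mbf x}=\mbf q$. Taking Laplace transforms, we have for any parabolic PIE
\begin{equation}\label{eq:resid}
\mbf x-S\mcl B\mbf u=S(\mbf q-\mcl A\mbf x-\mcl B\mbf u).
\end{equation}
We call $\zeta=(x,q,u)\in\mathbb C^{2n+m}$ a \textbf{wave vector} if $q=i\nu x$ for some real $\nu$, or if $x=0$. The wave vectors form a closed cone.

\begin{lem}\label{lem:wave}
If $\zeta_1,\dots,\zeta_L$ are wave vectors, then $W=\re\sum_j\zeta_j\zeta_j^*$ is an oscillation of $\mbf B_Q$.
\end{lem}

\begin{proof}
Write $\zeta_j=(x_j,q_j,u_j)$. If $x_j\ne0$ and $q_j=i\nu_jx_j$, set $\omega_{jk}=\nu_j(jk)^2$ and $c_{jk}=x_j/(jk)^2$. If $x_j=0$, set $\omega_{jk}=k^3$ and $c_{jk}=q_j/(ik^3)$. In both cases, as $k\to\infty$,
\begin{equation}\label{eq:amp}
i\omega_{jk}c_{jk}=q_j,\qquad(jk)^2c_{jk}\to x_j,\qquad kc_{jk}\to0 .
\end{equation}
Let $\theta_{jk}=jks_1+\omega_{jk}t$ and $\mbf h_k=\sqrt2\re\sum_j\zeta_je^{i\theta_{jk}}$. Both $\mbf h_k$ and $\mbf h_k\mbf h_k^T-W$ are finite sums of exponentials with fixed coefficients, whose frequencies in $s_1$ are nonzero multiples of $k$. The Riemann--Lebesgue lemma gives the first condition of Definition~\ref{def:osc}.

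For $a\in C_c^\infty(Q)$, take
\[
\mbf z_k=\sqrt2\,a\re\sum_jc_{jk}e^{i\theta_{jk}},\qquad\mbf u_k=\sqrt2\,a\re\sum_ju_je^{i\theta_{jk}} .
\]
By~\eqref{eq:amp} and the product rule, $(-\nabla^2\mbf z_k,\partial_t\mbf z_k,\mbf u_k)-a\mbf h_k\to0$ uniformly. The second condition follows for all $a\in L_2(Q)$ by density, since the $\mbf h_k$ are uniformly bounded.
\end{proof}

We will use the fact that, for this $W$ and any real matrix $H$,
\begin{equation}\label{eq:gram}
\Gamma(\mbf w_k)\to W\qquad\text{implies}\qquad\norm{H\mbf w_k}^2\to\sum_j|H\zeta_j|^2 .
\end{equation}

\begin{lem}\label{lem:input}
Suppose $G$ is a parabolic PIE and $\kappa\gamma_e\ge1$. Let $J\subset(0,\infty)$ be a nonempty bounded open interval and let $\varepsilon>0$. Then there is $\mbf u\in C_c^\infty(\Omega\times J;\R^m)$ such that
\[
\norm{\mbf u}=1,\qquad\norm{\,|\mbf u|-\kappa|G\mbf u|\,}\le\varepsilon .
\]
If $m=1$, then $\mbf u$ can be chosen to satisfy the stronger bound $\norm{\,\mbf u-\kappa|G\mbf u|\,}\le\varepsilon$.
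\end{lem}

\begin{proof}
The symbol is continuous and tends to zero as $\nu\to\infty$. Hence there are $\bar s\in\overline\Omega$, $\nu\in\R$ and a unit vector $u_0\in\mathbb C^m$ with $\kappa|g_{\bar s}(i\nu)u_0|=1$. Write $A,B,C$ for the matrices at $\bar s$. Put $x_0=(i\nu I-A)^{-1}Bu_0$ and $\zeta=(x_0,i\nu x_0,u_0)$.

The form $\sigma(x,q,u)=\kappa^2|Cx|^2-|u|^2$ is indefinite, and $\sigma(\zeta)=0$. If $m=1$, let $U=\{u>\kappa|Cx|\}$ and $\psi(u,y)=u-\kappa|y|$. Otherwise, let $U$ be any component of $\{\sigma<0\}$ and $\psi(u,y)=|u|-\kappa|y|$. In both cases $\psi(u,Cx)$ is Lipschitz and vanishes on $\partial U$.

Let $\Omega_h=\{s\in\Omega:|s-\bar s|<h\}$ and $Q=\Omega_h\times J$. By Lemma~\ref{lem:wave}, Theorem~\ref{thm:main} and~\eqref{eq:gram}, there are $(\mbf x_k,\mbf q_k,\mbf u_k)\in\mbf B_Q$ with
\[
\norm{\mbf u_k}\to1,\quad\norm{\mbf x_k}\to|x_0|,\quad\norm{\mbf q_k-A\mbf x_k-B\mbf u_k}\to0,\quad\norm{\psi(\mbf u_k,C\mbf x_k)}\to0 .
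\]
Let $\eta(h)$ be the largest of the norms of $\mcl A-A$, $\mcl B-B$ and $\mcl C-C$ on functions supported in $\Omega_h$. The coefficients are continuous, and $\norm{\mcl F1_{\Omega_h}}=\norm{1_{\Omega_h}\mcl F^*}\to0$ for every compact $\mcl F$. Therefore $\eta(h)\to0$ as $h\to0$. By~\eqref{eq:resid},
\[
\limsup_k\norm{C\mbf x_k-G\mbf u_k}\le\eta(h)\bigl(|x_0|+\norm{\mcl CS}(|x_0|+1)\bigr).
\]
Since $\psi$ is $\kappa$-Lipschitz in $y$, it suffices to take $h$ small, then $k$ large, and $\mbf u=\mbf u_k/\norm{\mbf u_k}$.
\end{proof}

Because $\mbf u$ vanishes for $t\notin J$, the part of $G\mbf u$ outside $J$ has norm at most $\varepsilon/\kappa$. For any two signals $\mbf u,\mbf y$, we also define the linear gain
\begin{equation}\label{eq:delta}
\delta_{\mbf u,\mbf y}=\kappa\frac{\mbf u\mbf y^T}{|\mbf u||\mbf y|},\qquad\text{which satisfies}\qquad|\mbf u-\delta_{\mbf u,\mbf y}\mbf y|\le\bigl||\mbf u|-\kappa|\mbf y|\bigr| .
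\end{equation}
Here $\delta_{\mbf u,\mbf y}=0$ wherever the denominator vanishes.

\subsection{Necessity of the Circle Criterion}

We say that $\phi:\R\to\R$ has \textbf{extreme slopes $\pm\kappa$} if $\phi(0)=0$ and its difference quotients have supremum $\kappa$ and infimum $-\kappa$. Saturation and $\tanh$ have this property after their sectors are centered.

\begin{thm}\label{thm:nec}
Suppose $G$ is a parabolic PIE and $\kappa\gamma_e\ge1$. Then we have the following.
\begin{enumerate}
\item There is a linear gain in $\mbf\Delta_\kappa$ for which the interconnection is not well-posed and does not have finite gain.
\item Let $m=1$, and let $\varepsilon,c_1,c_2,\dots$ be any positive numbers. Then $[G,\Delta_*]$ has a solution with $\mbf f=0$ and $\norm{\mbf e}\le\varepsilon$ in which $\mbf u$ is smooth and has norm $c_j$ on the time interval $(j-1,j)$, for every $j$.
\item Let $m=l=1$, and let $\phi$ have extreme slopes $\pm\kappa$. Then $[G,\phi]$ does not have finite incremental gain.
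\end{enumerate}
\end{thm}

\begin{proof}
1) Take disjoint open intervals $J_j\subset(0,1)$. Let $\mbf u_j$ be given by Lemma~\ref{lem:input} on $J_j$ with error $1/j$, and let $\mbf y_j=G\mbf u_j$. Set $\delta=\delta_{\mbf u_j,\mbf y_j}$ for $t\in J_j$, and $\delta=0$ at all other times. Then $|\mbf u_j-\delta\mbf y_j|\le||\mbf u_j|-\kappa|\mbf y_j||$ everywhere. On $J_j$ this is~\eqref{eq:delta}, and elsewhere it holds because $\mbf u_j=0$ and $|\delta|\le\kappa$. Thus $\norm{(I-\delta G)\mbf u_j}\le1/j$, and the gain is not finite.

If the interconnection were well-posed, $P_1(I-\delta G)$ would be a bijection of $L_2(\Omega\times(0,1);\R^m)$. Indeed, existence gives surjectivity, while uniqueness and causality give injectivity. Its inverse would be bounded by the open mapping theorem, which the $\mbf u_j$ rule out.

2) Let $\mbf u_j$ be given by Lemma~\ref{lem:input} on $J_j=(j-1,j)$ with error $\varepsilon_j$, where $2\sum_jc_j\varepsilon_j\le\varepsilon$. Put $\mbf u=\sum_jc_j\mbf u_j$ and $\tilde{\mbf y}=\sum_jc_j1_{J_j}G\mbf u_j$. Then
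\[
\norm{\,\mbf u-\kappa|\tilde{\mbf y}|\,}\le\sum_jc_j\varepsilon_j,\qquad\kappa\norm{G\mbf u-\tilde{\mbf y}}\le\sum_jc_j\varepsilon_j .
\]
Hence $\mbf e=\mbf u-\kappa|G\mbf u|$ has norm at most $\varepsilon$, and $(\mbf u,G\mbf u)$ is the required solution.

3) Fix $\varepsilon>0$. Let $\mbf u$ be given by Lemma~\ref{lem:input} on $J=(0,1)$, and let $\mbf y=G\mbf u$. Since $\phi$ is Lipschitz, it is the integral of its derivative. It therefore has points of differentiability $v_\pm$ with $|\phi'(v_\pm)\mp\kappa|\le\varepsilon$. For $t\in J$, put $\mbf f=v_+$ where $\mbf y\ge0$ and $\mbf f=v_-$ where $\mbf y<0$. For $t\notin J$, put $\mbf f=0$.

For $h\ge0$, the pair $(h\mbf u,\mbf f+h\mbf y)$ is a solution with inputs $\mbf f$ and $\mbf e_h=h\mbf u-\phi(\mbf f+h\mbf y)$. On $J$, the quotient $(\mbf e_h-\mbf e_0)/h$ tends to $\mbf u-\phi'(\mbf f)\mbf y$ in $L_2$, by dominated convergence. Outside $J$ it is bounded by $\kappa|\mbf y|$. Consequently
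\[
\limsup_{h\downarrow0}\frac{\norm{\mbf e_h-\mbf e_0}}{\norm{h\mbf u}}\le\varepsilon(2+\norm G).
\]
Since $\varepsilon$ is arbitrary, the incremental gain is not finite.
\end{proof}

For scale-invariant plants, this necessary condition coincides with the sufficient one.

\begin{thm}[Exact stability test]\label{thm:stab}
Suppose $G$ is a scale-invariant parabolic PIE. Then the following are equivalent.
\begin{enumerate}
\item $\kappa\norm g_\infty<1$.
\item The IQC condition~\eqref{eq:test} holds with $R_0=1$.
\item $[G,\Delta]$ has finite gain for every $\Delta\in\mbf\Delta_\kappa$.
\item $[G,\Delta]$ is stable for every slope-restricted $\Delta\in\mbf\Delta_\kappa$.
\end{enumerate}
If $m=1$, they are also equivalent to finite gain of the single interconnection $[G,\Delta_*]$. If $m=l=1$ and $\phi$ is any one function with extreme slopes $\pm\kappa$, they are also equivalent to finite incremental gain of $[G,\phi]$.
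\end{thm}

\begin{proof}
By~\eqref{eq:norm}, statements 1 and 2 are equivalent, and they imply 3. For slope-restricted $\Delta$, they make $\mbf u\mapsto\Delta(G\mbf u+\mbf f)+\mbf e$ a contraction with constant $\kappa\norm G$ on every horizon $[0,T]$. This gives well-posedness, finite gain and finite incremental gain. If statement 1 fails, then $\kappa\gamma_e\ge1$, and all the remaining statements fail by Theorem~\ref{thm:nec}.
\end{proof}

\subsection{The Worst-Case Gain}

We now add a distributed disturbance $\mbf d$ and a performance output $\mbf y_2$ to a scale-invariant plant:
\begin{equation}\label{eq:perf}
\begin{aligned}
\mcl T\dot{\mbf x}&=A\mbf x+B\mbf u+B_2\mbf d, &\qquad \mbf y&=C\mbf x+D_{12}\mbf d,\\
\mbf y_2&=C_2\mbf x+D_{21}\mbf u+D_{22}\mbf d, & \mbf u&=\Delta\mbf y .
\end{aligned}
\end{equation}
For vectors $(x,u,d)$, let $y$ and $y_2$ be given by the same output equations, and put
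\[
\sigma=\kappa^2|y|^2-|u|^2,\qquad\sigma_\gamma=|y_2|^2-\gamma^2|d|^2 .
\]
Let $\gamma_{\rm LMI}$ be the infimum of those $\gamma>0$ for which there are a matrix $P\succ0$ and a scalar $\tau>0$ such that
\begin{equation}\label{eq:LMI}
2x^TP(Ax+Bu+B_2d)+\tau\sigma+\sigma_\gamma<0\qquad\text{for all }(x,u,d)\ne0 .
\end{equation}
We use the strict Kalman--Yakubovich--Popov (KYP) lemma~\cite{rantzer} in the following form. Let $A$ be Hurwitz, let $\tilde B$ be a real matrix, and let $\pi(x,v)$ be a real quadratic form. Then some symmetric $P$ makes $2x^TP(Ax+\tilde Bv)+\pi(x,v)$ negative definite if and only if $\pi(x,v)<0$ whenever $(x,Ax+\tilde Bv,v)$ is a nonzero wave vector.

\begin{thm}[Exact gain]\label{thm:gain}
Suppose the matrices in~\eqref{eq:perf} are constant, $A$ is Hurwitz, $C\ne0$ and $\kappa\norm g_\infty<1$. For slope-restricted $\Delta\in\mbf\Delta_\kappa$, let $\gamma(\Delta)=\sup_{\mbf d\ne0}\norm{\mbf y_2}/\norm{\mbf d}$. Then
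\[
\sup_\Delta\gamma(\Delta)=\gamma_{\rm LMI},
\]
and the supremum over linear gains has the same value. If $m=1$, then $\gamma(\Delta_*)=\gamma_{\rm LMI}$.
\end{thm}

\begin{proof}
Suppose~\eqref{eq:LMI} holds. Apply it to each mode of $\mcl T$ with the storage function $\mu_kx_k^TPx_k$, integrate in time, and sum over the modes. This gives
\[
\tau(\kappa^2\norm{\mbf y}^2-\norm{\mbf u}^2)+\norm{\mbf y_2}^2\le\gamma^2\norm{\mbf d}^2 .
\]
The first term is nonnegative, so $\gamma(\Delta)\le\gamma_{\rm LMI}$.

Conversely, let $0<\gamma<\gamma_{\rm LMI}$, and regard $(u,d)$ as the input. Let $\Lambda$ be the compact set of unit wave vectors $(x,q,u,d)$ with $q=Ax+Bu+B_2d$. We claim that the convex hull of $\{(\sigma(\zeta),\sigma_\gamma(\zeta)):\zeta\in\Lambda\}$ meets the closed nonnegative quadrant. If it did not, separation would give $\tau_1,\tau_2\ge0$ with $\tau_1\sigma+\tau_2\sigma_\gamma<0$ on $\Lambda$. By compactness, both could be taken positive. The KYP lemma would then give~\eqref{eq:LMI} with a symmetric $P$. Setting $u=0$ and $d=0$ gives $A^TP+PA\prec0$, so $P\succ0$. This contradicts $\gamma<\gamma_{\rm LMI}$.

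Hence there are finitely many nonzero multiples $\zeta_j$ of elements of $\Lambda$ with $\sum_j\sigma(\zeta_j)\ge0$ and $\sum_j\sigma_\gamma(\zeta_j)\ge0$. A wave vector $(0,Bu,u,0)$ has $\sigma=-|u|^2$ and $\sigma_\gamma\ge0$. After appending one such vector if necessary,
\[
\sum_j\sigma(\zeta_j)=0,\qquad\sum_j\sigma_\gamma(\zeta_j)\ge0 .
\]
Since $\kappa\norm g_\infty<1$, every element of $\Lambda$ with $d=0$ has $\sigma<0$. Thus some $\zeta_j$ has $d\ne0$.

Apply Lemma~\ref{lem:wave} and Theorem~\ref{thm:main} on $Q=\Omega\times(0,1)$ to the indefinite form $\sigma$, taking $U=\{u>\kappa|y|\}$ if $m=1$. We obtain signals $(\mbf x_k,\mbf q_k,\mbf u_k,\mbf d_k)$. By~\eqref{eq:gram}, their residual in the state equation tends to zero. By~\eqref{eq:resid}, $\mbf x_k$ therefore differs by $o(1)$ from the open-loop state driven by $(\mbf u_k,\mbf d_k)$. The open-loop outputs $\mbf y_k,\mbf y_{2,k}$ thus satisfy
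\[
\lim\norm{\mbf y_{2,k}}\ge\gamma\lim\norm{\mbf d_k}>0,\qquad\norm{\mbf u_k-\Delta_k\mbf y_k}\to0 .
\]
Here $\Delta_k$ is the linear gain $\delta_{\mbf u_k,\mbf y_k}$ of~\eqref{eq:delta}. If $m=1$, we may instead take $\Delta_k=\Delta_*$ for all $k$.

Let $\bar{\mbf u}_k$ be the closed-loop signal for $\Delta_k$ and $\mbf d_k$. The contraction estimate gives
\[
\norm{\bar{\mbf u}_k-\mbf u_k}\le\frac{\norm{\mbf u_k-\Delta_k\mbf y_k}}{1-\kappa\norm G}\to0 .
\]
Hence $\liminf\gamma(\Delta_k)\ge\gamma$. Letting $\gamma$ increase to $\gamma_{\rm LMI}$ completes the proof.
\end{proof}

\section{Variable Coefficients and Lower-Order Terms}\label{sec:general}

For a general parabolic PIE, the test~\eqref{eq:test} and Theorem~\ref{thm:nec} give
\begin{equation}\label{eq:bounds}
1/\gamma_R\le\kappa^*\le1/\gamma_e,
\end{equation}
where $1/0=\infty$. In this section we identify what the upper bound measures and decide when the lower bound is attained.

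\subsection{Robust Well-Posedness}

\begin{lem}\label{lem:high}
For a parabolic PIE, $\limsup\|\hat G(p)\|\le\gamma_e$ as $|p|\to\infty$ in $\re p\ge0$.
\end{lem}

\begin{proof}
Fix $\gamma>\gamma_e$. At each $s\in\overline\Omega$, the KYP lemma gives $P\succ0$ such that
\begin{equation}\label{eq:brl}
2\re x^*P(A(s)x+B(s)u)+|C(s)x|^2-\gamma^2|u|^2
\end{equation}
is negative definite. The same $P$ works near $s$, so a partition of unity gives a smooth $P(s)\succ0$ that works on all of $\overline\Omega$.

Take $\re p_k\ge0$ with $|p_k|\to\infty$, and complex functions $\mbf u_k$ of unit norm on $\Omega$. Put
\[
\mbf x_k=(p_k\mcl T-\mcl A)^{-1}\mcl B\mbf u_k,\qquad\mbf z_k=\mcl T\mbf x_k,\qquad\mbf q_k=p_k\mbf z_k=\mcl A\mbf x_k+\mcl B\mbf u_k .
\]
The sequences $\mbf x_k$ and $\mbf q_k$ are bounded, so $\mbf z_k\to0$. Since $\mcl T$ is self-adjoint with dense range, $\mbf x_k\to0$ weakly. Also $\norm{\nabla\mbf z_k}^2=\ip{\mbf x_k}{\mbf z_k}\to0$.

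Now integrate~\eqref{eq:brl} over $\Omega$ at $(\mbf x_k,\mbf u_k)$. The compact operators $\mcl A-A(\cdot)$, $\mcl C-C(\cdot)$ and $(\mcl B-B(\cdot))^*P$ send $\mbf x_k$ to sequences that tend to zero in norm. Hence
\[
2\re\ip{\mbf x_k}{P\mbf q_k}+\norm{\mcl C\mbf x_k}^2\le\gamma^2+o(1).
\]
By~\eqref{eq:green} with $\psi=P\mbf q_k$,
\[
\re\ip{\mbf x_k}{P\mbf q_k}=(\re p_k)\ip{\nabla\mbf z_k}{P\nabla\mbf z_k}+\re\ip{\nabla\mbf z_k}{(\nabla P)\mbf q_k}.
\]
The first term is nonnegative and the second tends to zero. Since $\mcl C\mbf x_k=\hat G(p_k)\mbf u_k$, the lemma follows.
\end{proof}

Well-posedness is a hypothesis of the IQC theorem of~\cite{tsp}. We can now decide when it holds for the whole slope-restricted class.

\begin{thm}\label{thm:wp}
Suppose $G$ is a parabolic PIE. Then we have the following.
\begin{enumerate}
\item $[G,\Delta]$ is well-posed for every slope-restricted $\Delta\in\mbf\Delta_\kappa$ if and only if $\kappa\gamma_e<1$.
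\item The supremum of $\kappa^*$ over all feedbacks $\mcl A\mapsto\mcl A+\mcl F$, with $\mcl F$ compact and (H2) preserved, equals $1/\gamma_e$.
\end{enumerate}
\end{thm}

\begin{proof}
Necessity in part 1 is contained in Theorem~\ref{thm:nec}. The upper bound in part 2 follows from~\eqref{eq:bounds}, since $\mcl F$ does not change the symbol.

Now let $\kappa\gamma_e<1$. By Lemma~\ref{lem:high}, there is $\lambda>0$ with $\kappa\sup_{\re p\ge\lambda}\|\hat G(p)\|<1$. The map $\mbf u\mapsto\Delta(G\mbf u+\mbf f)+\mbf e$ is then a contraction in the norm $\norm{e^{-\lambda t}P_T\mbf u}$, for every $T$. This proves part 1. The feedback $\mcl F=-\lambda\mcl T$ gives the transfer function $\hat G(p+\lambda)$, which passes the circle criterion at $\kappa$. This proves part 2.
\end{proof}

\subsection{The Two Causes of Exactness}

\begin{thm}\label{thm:dich}
Suppose $G\ne0$ is a parabolic PIE with $m=l=1$, and $R_0$ is positive and continuous on $\overline\Omega$. Then $\kappa^*=1/\gamma_R$ if and only if at least one of the following holds.
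\begin{itemize}
\item[(a)] $\gamma_R=\gamma_e$.
\item[(b)] There are $\omega\in\R$ and a time-invariant Borel gain $\delta:\Omega\to\{\pm1/\gamma_R\}$ such that $I-\delta\hat G(i\omega)$ has a nonzero kernel.
\end{itemize}
\end{thm}

\begin{proof}
The plant $rGr^{-1}/\gamma_R$ is again a parabolic PIE, with essential gain $\gamma_e/\gamma_R$. Conjugation by $r$ maps $\mbf\Delta_\kappa$ onto itself and fixes linear gains. We may therefore assume $R_0=1$ and $\norm G=1$.

Under (a), $\kappa^*=1$ by~\eqref{eq:bounds}. Under (b), let $b$ be a unit vector in the kernel. By Plancherel's theorem and continuity of $\hat G$, the operator $I-\delta G$ sends the unit signals $\sqrt{2h}\,be^{(i\omega-h)t}$ to signals whose norms tend to zero as $h\downarrow0$. Taking real or imaginary parts shows that the gain is not finite, so again $\kappa^*=1$.

Now suppose that (a) and (b) both fail. Then $\gamma_e<1$ by~\eqref{eq:bounds}. We show in three steps that $\kappa^*>1$.

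\emph{Step 1: the extremal signals.} For real $\omega$, let $N(\omega)=I-\hat G(i\omega)^*\hat G(i\omega)$, so that $0\le N\le I$. By (H2), $N$ extends holomorphically to a strip about the real axis. By (H1), it differs there by a compact operator from multiplication by $1-g_s(0)^2$, which is invertible. By Lemma~\ref{lem:high}, $N(\omega)$ is uniformly positive for large real $|\omega|$. The analytic Fredholm theorem~\cite[Theorem~VI.14]{rs} shows that $N$ is invertible on $\R$ except at finitely many points $\omega_j$, where it has closed range and a finite-dimensional kernel.

Let $\mbf E$ be the space of pairs
\begin{equation}\label{eq:E}
(\mbf u,\mbf y)=\re\sum_j\bigl(a_j,\hat G(i\omega_j)a_j\bigr)e^{i\omega_jt},\qquad a_j\in\ker N(\omega_j).
\end{equation}
It is finite-dimensional and invariant under time shifts. Since the plant is real, each element is a finite sum $\sum_\omega(b_\omega,\hat G(i\omega)b_\omega)e^{i\omega t}$ over distinct frequencies.

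Suppose an element satisfies $\mbf u^2=\mbf y^2$ on $\Omega\times(0,1)$. For almost every $s$, the functions $\mbf u-\mbf y$ and $\mbf u+\mbf y$ are analytic in $t$ and have zero product, so one of them vanishes identically. Thus $\mbf u=\delta(s)\mbf y$ with a Borel function $\delta=\pm1$, and $b_\omega=\delta\hat G(i\omega)b_\omega$ for each $\omega$. Since (b) fails, the element is zero. Compactness of the unit sphere of $\mbf E$ now gives $c_0>0$ such that, on every unit time interval $J$,
\begin{equation}\label{eq:window}
\int_{\Omega\times J}|\mbf u^2-\mbf y^2|\ge c_0\int_{\Omega\times J}(\mbf u^2+\mbf y^2)\qquad\text{for all }(\mbf u,\mbf y)\in\mbf E .
\end{equation}

\emph{Step 2: a lower bound for all inputs.} We claim that, for some $c>0$,
\begin{equation}\label{eq:coerc}
\norm{(|\mbf u|-|G\mbf u|)_+}\ge c\norm{\mbf u}\qquad\text{for all }\mbf u\in\mbf L^m .
\end{equation}
Otherwise there are unit signals $\mbf u_k$, with $\mbf y_k=G\mbf u_k$, for which the left side tends to zero. Then $\int(\mbf u_k^2-\mbf y_k^2)_+\to0$. Since $\int(\mbf u_k^2-\mbf y_k^2)\ge0$, it follows that
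\begin{equation}\label{eq:L1}
\int|\mbf u_k^2-\mbf y_k^2|\to0 .
\end{equation}
Extend the signals by zero to $t<0$, and let $\hat{\mbf u}_k$ be the unitary Fourier transform in time. Because $N^2\le N$, we have $\norm{N\hat{\mbf u}_k}^2\le1-\norm{\mbf y_k}^2\to0$.

Fix a small $\eta>0$ and consider the disjoint bands $|\omega-\omega_j|<\eta$. Below, the constants in $O(\eta)$ depend on neither $\eta$ nor $k$, and $o(1)$ refers to $k\to\infty$. Outside the bands $N^{-1}$ is bounded, so that part of $\hat{\mbf u}_k$ has norm $o(1)$. In the $j$th band, $N(\omega)$ and $\hat G(i\omega)$ differ by $O(\eta)$ from their values at $\omega_j$. Moreover, $N(\omega_j)$ is bounded below on the orthogonal complement of its kernel. So if $\Pi_j$ is the orthogonal projection onto that kernel, then $(I-\Pi_j)\hat{\mbf u}_k$ has norm $O(\eta)+o(1)$ on the band.

Let $a_j(t)e^{i\omega_jt}$ be the inverse transform of $\Pi_j\hat{\mbf u}_k$ restricted to the $j$th band. Then $a_j(t)\in\ker N(\omega_j)$ and $\norm{\dot a_j}\le\eta$. With these coefficients, the right side of~\eqref{eq:E} is within $O(\eta)+o(1)$ of $(\mbf u_k,\mbf y_k)$ in $L_2(\Omega\times\R)$. By Poincar\'e's inequality, replacing $a_j$ by its mean between consecutive integers adds an error $O(\eta)$. On each of these intervals, the resulting pair agrees with an element of $\mbf E$. Summing~\eqref{eq:window} over the intervals and using~\eqref{eq:L1}, we get $c_0\le O(\eta)+o(1)$. This is false for small $\eta$ and large $k$, which proves~\eqref{eq:coerc}.

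\emph{Step 3: enlarging the sector.} Let $\kappa=1+c/2$. For every linear gain with $|\delta|\le\kappa$, \eqref{eq:coerc} gives
\[
\norm{(I-\delta G)\mbf u}\ge\norm{(|\mbf u|-\kappa|G\mbf u|)_+}\ge\tfrac c2\norm{\mbf u}.
\]
Apply this bound to $\theta\delta$, and increase $\theta$ from $0$ to $1$ in equal steps smaller than $c/(2\kappa)$. At each step, a Neumann series shows that $I-\theta\delta G$ has a causal inverse, and the bound shows that this inverse has norm at most $2/c$.

Finally, take any solution of $[G,\Delta]$ with $\Delta\in\mbf\Delta_\kappa$. Put $\delta=(\Delta\mbf v)/\mbf v$, with $\delta=0$ where $\mbf v=0$. Then $(I-\delta G)\mbf u=\mbf e+\delta\mbf f$, so
\[
\norm{P_T\mbf u}\le\tfrac2c\bigl(\norm{P_T\mbf e}+\kappa\norm{P_T\mbf f}\bigr).
\]
Since $\mbf v=G\mbf u+\mbf f$, the gain is finite. We conclude that $\kappa^*\ge\kappa>1$.
\end{proof}

\section{Examples}

In each example $\Omega=(0,1)$, and the values are obtained in closed form.

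\subsubsection*{Example 1}
Consider a hinged beam with structural damping $0<c<1/\sqrt2$, whose stiffness is $1+\kappa$ for positive curvature and $1-\kappa$ for negative curvature:
\[
\mbf w_{tt}-2c\,\mbf w_{sst}+\bigl(\mbf w_{ss}+\kappa|\mbf w_{ss}|+\mbf e\bigr)_{ss}=0 .
\]
The displacement and the total bending moment vanish at both ends. With $\mbf y=\mbf w_{ss}$ and $\mbf u=\kappa|\mbf y|+\mbf e$, the equation becomes $\mcl T^2\ddot{\mbf y}+2c\mcl T\dot{\mbf y}+\mbf y=-\mbf u$. This is a scale-invariant PIE with state $(\mbf y,\mcl T\dot{\mbf y})$ and symbol $g(p)=-1/(p^2+2cp+1)$. By Theorem~\ref{thm:stab}, the interconnection is stable if and only if
\[
\kappa<2c\sqrt{1-c^2}.
\]

The corresponding ODE $\ddot y+2c\dot y+y+\kappa|y|=-e$ has finite gain for every $\kappa<1$. To see this, let $\Phi(y)=(y^2+\kappa y|y|)/2$ and $V=\frac12(\dot y+cy)^2+\frac12c^2y^2+\Phi(y)$. Then $V\ge0$ and
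\[
\dot V\le-c\dot y^2-c(1-\kappa)y^2-e(\dot y+cy).
\]
At $c=0.05$, the circle criterion is therefore conservative by a factor of at least ten for this ODE, while it is exact for the beam. Note also that for $\kappa<1$ the energy $\int(\frac12\mbf w_t^2+\Phi(\mbf w_{ss}))\,ds$ does not increase along unforced smooth solutions. An energy argument thus does not detect the loss of finite gain.

\subsubsection*{Example 2}
For $0<\kappa<1$, consider the nonlinear heat equation
\[
\mbf z_t=\mbf z_{ss}+\kappa|\mbf z_{ss}|+\mbf d
\]
with Dirichlet conditions and output $\mbf y_2=\mbf z_t$. Here $y=x$ and $y_2=q=-x+u+d$. The gain from $\mbf d$ to $\mbf z_t$ is exactly
\[
\gamma=\frac1{\sqrt{1-\kappa^2}} .
\]
For the upper bound, take $P=1$ and $\tau=\kappa^{-2}$. The form in~\eqref{eq:LMI} then equals $-\gamma^2(\kappa q+\kappa x-u/\kappa)^2\le0$, which is enough for the dissipation argument. For the lower bound, let $\nu=\sqrt{1-\kappa^2}/\kappa$ and take the wave vector
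\[
x=1,\qquad q=i\nu,\qquad u=\kappa^2(1+i\nu),\qquad d=(1-\kappa^2)(1+i\nu).
\]
It has $\sigma=0$ and $|q|=\gamma|d|$, so~\eqref{eq:LMI} is infeasible below $\gamma$ and Theorem~\ref{thm:gain} applies. In contrast, multiplying the ODE $\dot x=-x+\kappa|x|+d$ by $\dot x$ shows that its gain from $d$ to $\dot x$ is at most $1$.

\subsubsection*{Example 3}
The nonlinear example of~\cite[Example~4]{tsp} has the plant $\mbf z_t=\mbf z_{ss}+\lambda\mbf z+\mbf u$, $\mbf y=\mbf z$. For $\lambda<\pi^2$, this is a parabolic PIE with $\mcl A=-I+\lambda\mcl T$, $\mcl B=I$ and $\mcl C=\mcl T$. We have $\gamma_e=0$ and $\norm G=1/(\pi^2-\lambda)$. Condition (a) of Theorem~\ref{thm:dich} fails, but (b) holds for $R_0=1$ with $\omega=0$ and $\delta=\pi^2-\lambda$. The test is exact, and for the unit sector it holds precisely when $\lambda<\pi^2-1$. The smaller numerical bound $\lambda\le1.7$ reported in~\cite{tsp} is therefore not a limitation of the multiplier class.

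\section{Conclusion}

We have shown that an infinite-dimensional channel can remove the conservatism of the sector IQC. First, we proved that fast oscillations turn one averaged quadratic constraint into a pointwise one, up to an arbitrarily small error. Second, for scale-invariant parabolic PIEs with one uncertainty block, we showed that the circle criterion and the associated gain LMI are exact, with $\kappa|y|$ as a worst case when the block is scalar-valued. Third, for general parabolic PIEs, we characterized robust well-posedness and, for scalar channels, the exactness of each continuous sector multiplier. We have not treated several independent blocks, nor estimated how many spatial modes are needed to approach the worst case.

\end{document}
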